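# Polylogarithmic index codes outperforming linear codes over every field

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the index coding problem of Birk and Kol, a sender broadcasts one word from which each of $n$ receivers must recover its own bit, using the bits of its neighbors in a side information graph. Lubetzky and Stav constructed graphs for which $n^{\varepsilon}$ bits suffice although binary linear codes need $n^{1-\varepsilon}$ bits. They also gave graphs for which $n^\varepsilon$ bits suffice although linear codes over any field need $\sqrt n$ symbols.

We strengthen both sides of this separation at once. For every fixed $0<\varepsilon<1$ and all large $n$, we give an explicit undirected $n$-vertex graph with an index code of length $(\log n)^{2/\varepsilon}$, whose minrank over every field is at least $n^{1-\varepsilon}$. The lower bound also holds for the rate of vector linear codes over all finite fields, rings and modules. No graph with this minrank has a code shorter than $(1-\varepsilon)\log_2 n$.

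At the price of a higher power of $\log n$, the lower bound extends to every encoder that is a homomorphism of finite groups, even if each message has its own group. Whether the ratio between the linear and non-linear optima can reach $n/\mathrm{polylog}(n)$ remains open.

## 1 Introduction

A sender who knows what its receivers already hold can often serve many requests with one short broadcast. Birk and Kol [6] proposed to study this saving, and Bar-Yossef, Birk, Jayram and Kol [5] formulated it as a graph parameter. All graphs in this paper are finite and undirected, and $N(v)$ is the set of neighbors of a vertex $v$.

**Definition 1** (**index code**). *Let $G$ be a graph on a vertex set $V$. An* index code *of length $\ell$ for $G$ is a map $E:\{0,1\}^V\to\{0,1\}^\ell$ such that, for each $v\in V$, the bit $x_v$ is a function of $E(x)$ and $x|_{N(v)}$. The least such $\ell$ is denoted by $\ell(G)$.*

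Most known index codes are linear in some sense. The next definition covers the usual senses together.

**Definition 2** (**additive code**). *Let $(A_v)_{v\in V}$ be finite abelian groups, and put $X=\prod_v A_v$. An* additive code *for $G$ is a homomorphism $E$ on $X$ such that, for each $v$, the message $x_v$ is a function of $E(x)$ and $x|_{N(v)}$. If all the $A_v$ are non-trivial, its* rate *is*
$$\frac{\log|E(X)|}{\min_v\log|A_v|}\,.$$
*Let $\mu(G)$ be the infimum of the rates of all additive codes for $G$. Let $\lambda(G)$ be the infimum over those in which all the $A_v$ are the same group.*

**Example:** Scalar linear codes have $A_v=GF(q)$, and vector linear codes have $A_v=GF(q)^t$. These are counted by $\lambda(G)$. So are linear codes over finite rings and modules, and time sharing between different fields. The smaller parameter $\mu(G)$ also allows the sender to split the graph into parts and to use a different field on each part.

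The authors of [5] conjectured that binary linear codes always attain $\ell(G)$. Lubetzky and Stav [17] refuted this with two theorems, valid for every $\varepsilon>0$ and all large $n$. Their main theorem gives an $n$-vertex graph with $\ell(G)\le n^\varepsilon$ on which binary linear codes need $n^{1-\varepsilon}$ bits. The short code there is linear over $GF(3)$. Their second theorem gives a graph with $\ell(G)\le n^\varepsilon$ on which linear codes over any field need $\sqrt n$ symbols. In that case the short code is a pair of linear codes, over two fields.

Later work treated wider classes of linear codes, with smaller gaps. El Rouayheb, Sprintson and Georghiades [12] showed that vector linear codes can be suboptimal. Alon, Hassidim, Lubetzky, Stav and Weinstein [2] showed the same for combinations of linear codes over several fields. Both results allow several receivers to request one message. In that model, Blasiak, Kleinberg and Lubetzky [7] separated the non-linear rate from all vector linear rates by a factor $\Omega(n^{\delta})$, for some fixed $\delta>0$. They noted that a gap of $n^{1-\varepsilon}$ was not known even for general network coding. Bukh and Cox [8] showed that the scalar linear optimum in one positive characteristic can be smaller, by an arbitrarily large factor, than the vector linear rates in all other characteristics.

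### 1.1 Definitions, notations and background

We write $\overline G$ for the complement of $G$, and $G+H$ for a disjoint union. Logarithms are natural unless a base is shown.

A $V\times V$ matrix $M$ over a field $\mathbb F$ *represents* $G$ if its diagonal entries are non-zero and $M_{uv}=0$ for all distinct non-adjacent $u,v$. Following Haemers [14], $\mathrm{minrk}_{\mathbb F}(G)$ is the least rank of such a matrix. We write $\mathrm{minrk}_p$ when $\mathbb F=GF(p)$. This is the length of an optimal scalar linear code over $\mathbb F$ [5, 17]. Indeed, the products of the message vector with a basis of the rows of $M$ determine $Mx$, and receiver $v$ obtains $x_v$ from $(Mx)_v$. Hence, for every prime $p$,
$$\ell(G)\le\lceil\log_2p\rceil\,\mathrm{minrk}_p(G)\le (p-1)\,\mathrm{minrk}_p(G). \tag{1}$$
Likewise, $\mu(G)\le\lambda(G)\le\mathrm{minrk}_{\mathbb F}(G)$ for every finite field $\mathbb F$.

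Setting some messages to zero turns a code for $G$ into a code for an induced subgraph. In particular, neither $\ell$ nor the minrank increases on passing to an induced subgraph. Also, $\ell(G+H)\le\ell(G)+\ell(H)$.

### 1.2 New results

Our main theorem reduces the code length in both theorems of [17] from $n^\varepsilon$ to a power of $\log n$. At the same time it raises the lower bound over all fields from $\sqrt n$ to $n^{1-\varepsilon}$.

**Theorem 1.1.** *For every $0<\varepsilon<1$ and all sufficiently large $n$, there is an explicit undirected $n$-vertex graph $G$ such that:*

1. *$\mathrm{minrk}_{\mathbb F}(G)\ge n^{1-\varepsilon}$ for every field $\mathbb F$, and $\lambda(G)\ge n^{1-\varepsilon}$.*
2. *$\ell(G)\le(\log n)^{2/\varepsilon}$.*

The second item is optimal up to the power of the logarithm, since the first item forces $\ell(G)\ge(1-\varepsilon)\log_2n$ (see Observation 4.1).

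Theorem 1.1 lies at one end of a trade-off. The next theorem describes both ends and the middle. To shorten its statement, put
$$\mathrm{lin}(G)=\min\Big\{\lambda(G),\ \min_{\mathbb F}\mathrm{minrk}_{\mathbb F}(G)\Big\},$$
where $\mathbb F$ ranges over all fields.

**Theorem 1.2.** *Fix a prime power $q$ and $\delta>0$. For all sufficiently large $n$, there are explicit undirected $n$-vertex graphs $G_1,G_2,G_3$ such that:*

1. *$\ell(G_1)=O\big((\log n)^{q-1}\big)$ and $\mathrm{lin}(G_1)\ge n^{1-1/q-\delta}$.*
2. *$\ell(G_2)\le n^{1/q+\delta}$ and $\mathrm{lin}(G_2)=\Omega\big(n/(\log n)^{q-1}\big)$.*
3. *$\ell(G_3)\le R$ and $\mathrm{lin}(G_3)\ge n/R$, where $R=\exp\sqrt{(2+o(1))\log n\log\log n}$.*

*The implied constants depend only on $q$ and $\delta$.*

For $q=2$, the first item gives a code of length $O(\log n)$, which is the least possible order, against a linear optimum of at least $n^{1/2-\delta}$. The second item improves the other side of the main theorem of [17]: the code length is still $n^\varepsilon$, while linear codes save at most a polylogarithmic factor over sending everything. The third item has the same numerical bounds as Proposition 2.2 of [17]. There the lower bound concerns one prescribed finite field, and here it holds for all fields and block lengths at once. In particular, the gap of [7] can be taken to be $n^{1-o(1)}$, with one receiver per message.

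Like the graph in the second theorem of [17], each of these graphs has two parts, and each part has a short linear code over a suitable field. A sender who changes fields between the parts therefore does well. Our last theorem removes this possibility.

**Theorem 1.3.** *For every $0<\varepsilon<1$ there is a constant $C=O(\varepsilon^{-2}\log(2/\varepsilon))$ such that, for all sufficiently large $n$, there is an explicit undirected $n$-vertex graph $G$ with the following properties:*

1. *For every non-empty set $U$ of vertices, $\mu(G[U])$ and all the minranks of $G[U]$ are at least $|U|/n^{\varepsilon}$. In particular, every additive code for $G$ has rate at least $n^{1-\varepsilon}$.*
2. *$\ell(G)\le(\log n)^{C}$.*

### 1.3 Techniques

The proofs are elementary, and they follow the plan of [17]. A low-rank representation of $G$ in one characteristic gives the code, and a low-rank representation of $\overline G$ in another gives the lower bound.

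Our graphs are Hamming-distance versions of the graphs of Frankl and Wilson [13] and Alon [1]. The rank estimate is the dimension count behind Delsarte's bound for codes with few distances [10]. The polynomial that tests divisibility by a prime power is the one used in [13]; see also [4].

Two choices account for the improvement. First, we use a bounded modulus and long words over a large but bounded alphabet. Then the code is polylogarithmic, while the exponent of the lower bound is close to $1$. Graphs of Frankl–Wilson type with exponentially many vertices were used for minrank lower bounds by Haviv [15]. Second, we represent the complement by a polynomial whose values lie in $\mathbb Z[1/p]$. It can be reduced modulo every prime other than $p$, so a single graph is hard in all characteristics but one. This replaces the Shannon capacity argument that gives $\sqrt n$ in [17].

Combining instances of different characteristics is an idea of Dougherty, Freiling and Zeger [11], also used in [17]. For Theorem 1.3 we combine many characteristics by a lexicographic product. The use of this product in index coding is due to [7]. Many primes were used in a related way by Alon and Lubetzky [3].

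### 1.4 Organization

Section 2 gives the basic construction and proves Theorems 1.1 and 1.2. Section 3 proves Theorem 1.3. Section 4 discusses the limit on the gap, and extends the lower bound to non-abelian and randomized codes. Section 5 lists open problems.

## 2 Short codes in one characteristic

In this section we construct graphs that have a short linear code in one characteristic and only long ones in all the others. We then put two such graphs side by side.

### 2.1 Proof of Theorems 1.1 and 1.2

The first ingredient turns a representation of the complement into a lower bound. It is proved in Subsection 2.2.

**Proposition 2.1.** *Let $G$ be a graph on $n$ vertices.*

1. *For every field $\mathbb F$, $\mathrm{minrk}_{\mathbb F}(G)\cdot\mathrm{minrk}_{\mathbb F}(\overline G)\ge n$.*
2. *Let $r\ge1$, and let $E$ be an additive code for $G$ on $X=\prod_vA_v$. If $\mathrm{minrk}_p(\overline G)\le r$ for every prime $p$ dividing $|X|$, then $|E(X)|^r\ge|X|$.*

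The second ingredient is the construction. For integers $k\ge1$, $Q\ge2$ and $a\ge2$, let $\Gamma_a=\Gamma(k,Q,a)$ be the graph on $\{0,\dots,Q-1\}^k$ in which two distinct words are adjacent if their Hamming distance is divisible by $a$. For an integer $h\ge0$, put
$$B(h)=\sum_{i\le h}\binom ki(Q-1)^i .$$
We will use the two bounds
$$B(h)\le(kQ)^h\qquad\text{and}\qquad B(h)\le2^kQ^h. \tag{2}$$
The next proposition is proved in Subsection 2.3.

**Proposition 2.2.** *Let $a\ge2$ be a power of a prime $p$, and let $b$ be a positive integer with $k<ab$.*

1. *If $\mathbb F$ has characteristic $p$, then $\mathrm{minrk}_{\mathbb F}(\Gamma_a)\le B(a-1)$.*
2. *If $\mathbb F$ has any other characteristic, including zero, then $\mathrm{minrk}_{\mathbb F}(\overline{\Gamma_a})\le B(b-1)$.*

Together these give the following statement, from which both theorems follow by a choice of parameters.

**Corollary 2.3.** *Let $a,b\ge2$ be powers of the same prime $p$. Put $k=ab-1$, and suppose $2\le n\le Q^k$. There is an explicit $n$-vertex graph $G$ with*
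$$\ell(G)\le(p+1)B(a-1)\qquad\text{and}\qquad\mathrm{lin}(G)\ge\frac{\lfloor n/2\rfloor}{B(b-1)} .$$

*Proof.* Let $H_1$ be the subgraph of $\Gamma_a$ induced on the first $\lceil n/2\rceil$ words in lexicographic order. Let $H_2$ be the subgraph of $\overline{\Gamma_b}$ induced on the first $\lfloor n/2\rfloor$ words. Put $G=H_1+H_2$. Applying Proposition 2.2 to $\Gamma_a$ and to $\Gamma_b$ gives the following upper bounds on minranks.

| | graph | complement |
|---|---|---|
| $H_1$ | $B(a-1)$ in characteristic $p$ | $B(b-1)$ in every characteristic other than $p$ |
| $H_2$ | $B(a-1)$ in every characteristic other than $p$ | $B(b-1)$ in characteristic $p$ |

Encode $H_1$ over $GF(p)$. Encode $H_2$ over one of $GF(2)$ and $GF(3)$, chosen to differ from $GF(p)$. By (1), this takes at most $(p-1)B(a-1)+2B(a-1)$ bits.

For the lower bound, put $r=B(b-1)$. Over any field, one of $\overline{H_1}$ and $\overline{H_2}$ has minrank at most $r$. The first part of Proposition 2.1 then gives $\mathrm{minrk}_{\mathbb F}(G)\ge\lfloor n/2\rfloor/r$.

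Now let $E$ be an additive code for $G$ in which every message lies in the same group $A$. Write $A=A'\oplus A''$, where $|A'|$ is prime to $p$ and $|A''|$ is a power of $p$. The restrictions of $E$ to
$$X_1=(A')^{V(H_1)}\qquad\text{and}\qquad X_2=(A'')^{V(H_2)}$$
are additive codes for $H_1$ and $H_2$. The second part of Proposition 2.1 applies to each, so $|E(X_i)|^r\ge|X_i|$. The subgroups $E(X_1)$ and $E(X_2)$ have coprime orders, and therefore intersect trivially. It follows that
$$|E(A^V)|^r\ge|X_1|\,|X_2|\ge|A|^{\lfloor n/2\rfloor}.$$
Thus the rate of $E$ is at least $\lfloor n/2\rfloor/r$. ∎

*Proof of Theorem 1.2.* Let $q$ be a power of the prime $p$, and put $\eta=\delta/4$. Let $c$ be the largest power of $p$ with $qc\le\eta\log_2n$. For large $n$ we have $c\ge p$. Put
$$k=qc-1\qquad\text{and}\qquad Q=\lceil n^{1/k}\rceil .$$
Since $k\ge qc/2$ and $pqc>\eta\log_2n$,
$$\frac{\eta}{2p}\log_2n<k\le\eta\log_2n .$$
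Hence $Q^k\ge n$ and $2\le Q\le2n^{1/k}\le2^{1+2p/\eta}$. In particular, $Q$ is bounded in terms of $q$ and $\delta$. By (2),
$$B(q-1)=O\big((\log n)^{q-1}\big).$$
As $c-1\le k/q$, the second bound in (2) gives
$$B(c-1)\le2^kQ^{k/q}\le4^kn^{1/q}\le n^{1/q+\delta/2}.$$
For large $n$, Corollary 2.3 with $(a,b)=(q,c)$ gives $G_1$, and with $(a,b)=(c,q)$ it gives $G_2$.

For $G_3$, let $p$ instead be the least prime with $p^{p^2-1}\ge n$. Apply Corollary 2.3 with $a=b=Q=p$ and $k=p^2-1$. The ratio of consecutive primes tends to $1$, so
$$\log n=(1+o(1))\,p^2\log p\qquad\text{and}\qquad\log\log n=(2+o(1))\log p .$$
Using $\sum_{i\le h}\binom ki\le(ek/h)^h$, we get
$$B(p-1)\le\big(e(p+1)p\big)^{p-1}=\exp\big((2+o(1))\,p\log p\big)=\exp\sqrt{(2+o(1))\log n\log\log n}.$$
The factors $p+1$ and $n/\lfloor n/2\rfloor$ are absorbed in the $o(1)$ term. ∎

*Proof of Theorem 1.1.* Let $q$ be the power of $2$ with $1/\varepsilon<q\le2/\varepsilon$, and put $\delta=\varepsilon-1/q$. The graph $G_1$ of Theorem 1.2 has $\mathrm{lin}(G_1)\ge n^{1-\varepsilon}$. Its code has length $O((\log n)^{q-1})$, which is at most $(\log n)^{2/\varepsilon}$ for large $n$. ∎

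### 2.2 Proof of Proposition 2.1

The first part is Claim 2.5 of [17]. If $M$ represents $G$ and $K$ represents $\overline G$, their entrywise product is an invertible diagonal matrix. It is also a submatrix of $M\otimes K$. Hence $\mathrm{rank}(M)\,\mathrm{rank}(K)\ge n$.

For the second part, let $C$ be the kernel of $E$. A receiver cannot distinguish a word of $C$ from the zero word if the two agree on its side information. Therefore, for every vertex $v$,
$$c\in C\ \text{ and }\ c|_{N(v)}=0\quad\Longrightarrow\quad c_v=0. \tag{3}$$
Since $|E(X)|=|X|/|C|$, it suffices to prove the following claim.

**Claim 2.4.** *Let $X=\prod_vA_v$ be a product of finite abelian groups, and suppose that $\mathrm{minrk}_p(\overline G)\le r$ for every prime $p$ dividing $|X|$. Then every subgroup $C\le X$ satisfying (3) has $|C|\le|X|^{1-1/r}$.*

*Proof.* We use induction on $|X|$. The case $|X|=1$ is trivial. Otherwise, fix a prime $p$ dividing $|X|$.

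Suppose first that $pX=0$, so that each $A_v$ is a vector space over $GF(p)$. Let $K$ represent $\overline G$ over $GF(p)$ with rank $r_0\le r$, and write
$$K_{vu}=\sum_{s=1}^{r_0}\alpha_s(v)\beta_s(u).$$
For $x\in X$, let $\beta_sx$ be the word whose coordinate at $u$ is $\beta_s(u)x_u$. Consider the homomorphism
$$\Phi:X\to(X/C)^{r_0},\qquad\Phi(x)=(\beta_1x+C,\ \dots,\ \beta_{r_0}x+C).$$
Suppose that $\Phi(x)=0$, and fix a vertex $v$. The word $c=\sum_s\alpha_s(v)\beta_sx$ lies in $C$, and $c_u=K_{vu}x_u$ for every $u$. If $u\in N(v)$, then $u$ and $v$ are distinct and non-adjacent in $\overline G$, so $c_u=0$. By (3), $K_{vv}x_v=0$, and thus $x_v=0$. Hence $\Phi$ is injective, and $|X|\le(|X|/|C|)^r$, as required.

Now suppose that $pX\ne0$. Let $X[p]$ be the kernel of multiplication by $p$ on $X$. Both $X[p]$ and $pX$ are proper subgroups of $X$, and both are products of subgroups of the $A_v$. The groups $C\cap X[p]\le X[p]$ and $pC\le pX$ are contained in $C$, so they satisfy (3). By induction,
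$$|C|=|C\cap X[p]|\cdot|pC|\le\big(|X[p]|\cdot|pX|\big)^{1-1/r}=|X|^{1-1/r}.$$
This proves the claim, and with it Proposition 2.1. ∎

**Remark 2.5:** When all the $A_v$ are the same vector space, the second part also follows from the multiplicativity of the fractional Haemers bound [8]. For a common alphabet, a reduction from rings and modules to fields was given by Connelly and Zeger [9]. The direct proof above also allows unequal groups, which Theorem 1.3 requires.

### 2.3 Proof of Proposition 2.2

Let $d(u,v)$ denote Hamming distance. Both representing matrices will be polynomials in $d(u,v)$.

**Claim 2.7.** *Let $R$ be a subring of $\mathbb Q$, and let $\varphi:R\to\mathbb F$ be a ring homomorphism. Let $P\in\mathbb Q[w]$ have degree at most $h$, and suppose that $P(\mathbb Z)\subseteq R$. Then the matrix $\big(\varphi(P(d(u,v)))\big)_{u,v}$ has rank at most $B(h)$ over $\mathbb F$.*

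*Proof.* Write $P(w)=\sum_{j\le h}c_j\binom wj$. The coefficient $c_j$ is the $j$-th finite difference of $P$ at $0$, so it lies in $R$. Moreover,
$$\binom{d(u,v)}j=\sum_{S\subseteq[k],\ |S|=j}\ \prod_{i\in S}\mathbf 1[u_i\ne v_i].$$
Each row of the matrix is therefore an $\mathbb F$-linear combination of functions of $v$ that depend on at most $h$ coordinates.

Every function of one coordinate $v_i$ is a combination of the constant $1$ and the indicators $\mathbf 1[v_i=\sigma]$ for $1\le\sigma\le Q-1$. Hence all the rows lie in the span of the functions
$$v\mapsto\prod_{i\in S}\mathbf 1[v_i=\sigma_i],\qquad |S|\le h,\quad1\le\sigma_i\le Q-1 .$$
There are $B(h)$ of these. ∎

For the first part of the proposition, take $R=\mathbb Z$ and
$$P_1(w)=\binom{w-1}{a-1}.$$
This polynomial has degree $a-1$, is integer valued, and satisfies $P_1(0)=(-1)^{a-1}$. The identity
$$w\,P_1(w)=a\binom wa$$
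shows that $a$ divides $wP_1(w)$ for every integer $w$. Since $a$ is a power of $p$, it follows that $p$ divides $P_1(w)$ whenever $a\nmid w$. So the matrix $P_1(d(u,v))$ represents $\Gamma_a$ in characteristic $p$, and Claim 2.7 bounds its rank by $B(a-1)$.

For the second part, take $R=\mathbb Z[1/p]$, which maps homomorphically to every field of characteristic other than $p$. Put
$$P_2(w)=\binom{w/a-1}{b-1}=\frac1{(b-1)!}\prod_{j=1}^{b-1}\Big(\frac wa-j\Big).$$
This polynomial has degree $b-1$, and $P_2(0)=(-1)^{b-1}$. If $u$ and $v$ are adjacent in $\Gamma_a$, then $d(u,v)$ is one of $a,2a,\dots,(b-1)a$, because $k<ab$. Thus $P_2(d(u,v))=0$.

It remains to check that $P_2(w)\in R$ for every integer $w$. Let $l\ne p$ be a prime, and let $l^e$ be the largest power of $l$ dividing $(b-1)!$. Since $a$ is prime to $l$, there is an integer $y$ with $ay\equiv w\pmod{l^e}$. Then
$$\prod_{j=1}^{b-1}(w-aj)\equiv a^{b-1}\prod_{j=1}^{b-1}(y-j)\equiv0\pmod{l^e},$$
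as a product of $b-1$ consecutive integers is divisible by $(b-1)!$. Hence $l$ does not divide the denominator of $P_2(w)$.

So the matrix $P_2(d(u,v))$ represents $\overline{\Gamma_a}$ over every field of characteristic other than $p$. By Claim 2.7, its rank is at most $B(b-1)$. ∎

**Remark 2.8:** For fixed $a$ and large $Q$, the resulting lower bound on the minrank of $\Gamma_a$ is essentially tight. Identify the alphabet with $\mathbb Z_Q$. Consider the words that repeat each of $\lfloor k/a\rfloor$ symbols $a$ times and are zero in the remaining positions. They form a subgroup whose cosets are cliques. Hence $\mathrm{minrk}_{\mathbb F}(\Gamma_a)\le Q^{k-\lfloor k/a\rfloor}$ over every field.

## 3 Outperforming all additive codes

In this section we prove Theorem 1.3. We need a short code for a graph whose complement has small minrank over all fields simultaneously.

### 3.1 Lexicographic products

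The *lexicographic product* $H_1\bullet\cdots\bullet H_t$ has vertex set $V(H_1)\times\cdots\times V(H_t)$. Two distinct tuples $u,v$ are adjacent if, at the first index $i$ where they differ, $u_i$ and $v_i$ are adjacent in $H_i$. The first inequality below is the one-bit form of Theorem 2.2 of [7].

**Claim 3.1.** *Let $G=H_1\bullet\cdots\bullet H_t$. Then, for every field $\mathbb F$,*
$$\ell(G)\le\prod_{i=1}^t\ell(H_i)\qquad\text{and}\qquad\mathrm{minrk}_{\mathbb F}(\overline G)\le\prod_{i=1}^t\mathrm{minrk}_{\mathbb F}(\overline{H_i}).$$

*Proof.* The product is associative, so it suffices to prove the first inequality for $t=2$. For each vertex $u$ of $H_1$, apply an optimal code for $H_2$ to the bits indexed by $\{u\}\times V(H_2)$. This gives a word $y_u$ of length $\ell(H_2)$. For each position $j$, broadcast the encoding of the bits $(y_u)_j$, $u\in V(H_1)$, under an optimal code for $H_1$.

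Receiver $(u,v)$ knows every bit indexed by $\{u'\}\times V(H_2)$ whenever $u'$ is adjacent to $u$. It can therefore compute these words $y_{u'}$ and decode $y_u$. It then decodes its own bit from $y_u$, using its side information in $\{u\}\times V(H_2)$.

For the second inequality, let $K_i$ represent $\overline{H_i}$. The matrix $K_1\otimes\cdots\otimes K_t$ has a non-zero diagonal. If $u$ and $v$ are adjacent in $G$, then $(K_i)_{u_iv_i}=0$ at the first index where they differ. So this matrix represents $\overline G$, and its rank is the product of the ranks. ∎

### 3.2 Proof of Theorem 1.3

Put $t=\lfloor3/\varepsilon\rfloor+1$ and $Q=2^t$. Let $p_1<\dots<p_t$ be the $t$ smallest primes that are at least $t$. Let $k$ be the least positive integer with $Q^{kt}\ge n$, and put $m=Q^k$. Then
$$n\le m^t\le2^{t^2}n .$$
Let $H_i=\Gamma(k,Q,p_i)$. Let $G$ be the subgraph of $H_1\bullet\cdots\bullet H_t$ induced on its first $n$ vertices in lexicographic order.

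We first bound the code length. By (1), (2), Proposition 2.2 and Claim 3.1,
$$\ell(G)\le\prod_{i=1}^t(p_i-1)(kQ)^{p_i-1}.$$
Here $k=O(\log n)$, and all the other parameters depend only on $\varepsilon$. Hence $\ell(G)\le(\log n)^C$ for large $n$, where $C=\sum_ip_i$. Since $p_t$ is at most the $2t$-th prime, Chebyshev's estimate gives $C=O(t^2\log t)$.

For the lower bound, fix a field $\mathbb F$. If its characteristic is not $p_i$, apply the second part of Proposition 2.2 with $a=p_i$ and $b=\lfloor k/p_i\rfloor+1$. This gives
$$\mathrm{minrk}_{\mathbb F}(\overline{H_i})\le B(\lfloor k/p_i\rfloor)\le2^kQ^{k/t}=4^k=m^{2/t}.$$
At most one of the $p_i$ equals the characteristic, and for that index we use the trivial bound $m$. By Claim 3.1, for large $n$,
$$\mathrm{minrk}_{\mathbb F}(\overline G)\le m\cdot(m^{2/t})^t=m^3\le2^{3t}n^{3/t}\le n^\varepsilon. \tag{4}$$
The last step uses $3/t<\varepsilon$, and the threshold on $n$ does not depend on $\mathbb F$.

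The bound (4) passes to the complement of every induced subgraph $G[U]$. By Proposition 2.1, $\mathrm{minrk}_{\mathbb F}(G[U])\ge|U|/n^\varepsilon$. By the same proposition, every additive code for $G[U]$ satisfies
$$\log|E(X)|\ge n^{-\varepsilon}\sum_{v\in U}\log|A_v| .$$
Therefore $\mu(G[U])\ge|U|/n^\varepsilon$. ∎

**Remark 3.2:** The short code for $G$ applies $t$ linear maps in succession, rewriting the intermediate result in binary between them. The theorem shows that these changes of alphabet cannot be absorbed into one homomorphism of comparable rate.

## 4 The separation revisited

We now show that the gap cannot be more than exponential. We then check that Theorem 1.3 survives two relaxations of Definition 2.

### 4.1 The gap is at most exponential

The following fact is known (cf. Langberg and Sprintson [16]), and we include its short proof. Here $\chi$ is the chromatic number.

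**Observation 4.1.** *For every graph $G$ and every field $\mathbb F$, $\mathrm{minrk}_{\mathbb F}(G)\le\chi(\overline G)\le2^{\ell(G)}$.*

*Proof.* A partition of $G$ into cliques gives a representing matrix with one all-ones block for each clique. This proves the first inequality.

For the second, let $E$ be an optimal index code, and let $e_v$ be the word whose only non-zero bit is at $v$. Suppose that $u$ and $v$ are distinct and non-adjacent. Receiver $v$ has the same side information under $e_u$ and $e_v$, but must output different bits. So $E(e_u)\ne E(e_v)$, and $v\mapsto E(e_v)$ is a proper coloring of $\overline G$. ∎

### 4.2 Non-abelian groups and randomized codes

**Claim 4.2.** *Let $G$ be the graph of Theorem 1.3. If the groups in Definition 2 are allowed to be arbitrary finite groups, every code for $G$ still has rate at least $n^{1-\varepsilon}$.*

*Proof.* The kernel $C$ of the encoder is a normal subgroup of $X$, and it satisfies (3) with $0$ read as the identity. Let $c\in C$, and let $g\in X$ be trivial outside one coordinate $v$. The commutator of $c$ and $g$ lies in $C$ and is trivial outside $v$. By (3), it is trivial.

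Hence $C$ is contained in the product $Z$ of the centers of the $A_v$. By Claim 2.4 and (4), with $r=n^\varepsilon$, we obtain $|C|\le|Z|^{1-1/r}\le|X|^{1-1/r}$. ∎

Randomized index codes were considered in [5]. For their additive version, fix non-trivial finite abelian groups $A_v$. Public coins select a homomorphism $E$ on $X$ together with the decoders. The rate is the largest value of $\log|E(X)|/\min_v\log|A_v|$ over the outcomes of the coins.

**Claim 4.3.** *Let $G$ be the graph of Theorem 1.3, and let $0\le\gamma<1/2$. Suppose that in a randomized additive code for $G$, each receiver errs with probability at most $\gamma$ on a uniformly random input. Then the rate is at least $(1-2\gamma)n^{1-\varepsilon}$.*

*Proof.* For a fixed outcome of the coins, call a vertex $v$ *good* if the kernel of $E$ satisfies (3) at $v$. Suppose $v$ is not good, and let $c$ witness this. Then receiver $v$ sees the same data on the inputs $x$ and $x+c$, and errs on at least one of them. It therefore errs on at least half of all inputs.

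It follows that each vertex is good with probability at least $1-2\gamma$. So for some outcome of the coins, the set $U$ of good vertices has size at least $(1-2\gamma)n$. The restriction of this $E$ to the messages in $U$ is an additive code for $G[U]$, and Theorem 1.3 applies. ∎

## 5 Concluding remarks and open problems

- We have shown that linear index codes over every field may require rate $n^{1-\varepsilon}$ on graphs that have codes of polylogarithmic length. With a higher power of $\log n$, the same holds for all homomorphic encoders.

- Lubetzky and Stav [17] asked whether $\mathrm{minrk}_2(G)/\ell(G)$ can be as large as $n/\mathrm{polylog}(n)$. We do not settle this. Theorem 1.2 makes either one of $\ell(G)$ and $n/\mathrm{minrk}_2(G)$ polylogarithmic while the other is $n^\varepsilon$. The largest ratio we obtain is $n/\exp(O(\sqrt{\log n\log\log n}))$, as in [17], though now against all fields and block lengths.

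- Can the code length in Theorem 1.1 be reduced to $O(\log n)$ for every fixed $\varepsilon>0$? By Observation 4.1 this would be optimal. Theorem 1.2 achieves it for every $\varepsilon>1/2$.

- The exponent of $\log n$ is $O(\varepsilon^{-2}\log(2/\varepsilon))$ in Theorem 1.3, and $2/\varepsilon$ in Theorem 1.1. It would be interesting to know whether $O(1/\varepsilon)$ suffices against all additive codes.
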